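# Backstop: Certified Answers and Near-Optimal Scheduling under Hidden On-Device Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

On-device budgeting for private ad measurement charges only the devices that contribute to a query. The resulting budgets must stay hidden, so exhausted devices drop out silently. A querier cannot see how much was lost or plan around the budgets that remain. We resolve both problems, up to logarithmic factors, for adaptively chosen sums of $[0,1]$-valued functions of records from a finite universe of size $e^d$, under $(\epsilon,\delta)$-differential privacy with constant $\epsilon$.

Our design, *Backstop*, gives every query a valid confidence interval. If a filter with capacity $B$ would have bias $b$ on that query, the interval has radius $\tilde O(\sqrt{B+d}+d^{1/4}\sqrt b)$. When allowed to refuse queries, Backstop collects nearly the value of the best schedule chosen in hindsight with all budgets visible, at error $\tilde O(\sqrt{B+d})$. Each term is necessary in the worst case. In particular, at error $\alpha\ll\sqrt d$, any scheduler can be held to $O(\alpha^2)$ answers, even though half of an arbitrarily long query stream touches no record. Backstop needs a noisy comparison in the aggregator, feedback to devices, and querier time linear in the universe size.

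## 1 Introduction

Browsers are standardizing interfaces that let advertisers measure campaigns under differential privacy (DP). The draft W3C Attribution API takes its accounting from Cookie Monster, by Tholoniat et al. [1, 2]. Each device keeps its own budget and pays according to its own contribution. Most devices are irrelevant to most queries, so this supports far more queries than a shared budget does.

The saving has a cost. A device's remaining budget depends on its data, so an exhausted device must send a null report without saying so. Answers then carry a bias of unknown size. Tholoniat et al. measure utility by the number of *accurate* queries, and they leave stronger bias management to future work. Two questions follow. Can a querier obtain a tight, valid error bound for each answer? And can it decide which queries to run as well as it could if the budgets were public?

Both tasks seem to require information from devices that have nothing left to spend. We show that a fixed reserve suffices. It is the budget for about $d=\ln|\mathcal X|$ queries, where $\mathcal X$ is the universe of records, and it grows only polylogarithmically with the length of the workload. Our results concern adaptive sums of $[0,1]$-valued functions of single records, under approximate DP. Here $\tilde O$ hides $1/\epsilon$ and logarithmic factors, which §4 makes explicit.

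Our first contribution is a *monitor* whose budgets, with high probability, never run out (§3, Thm. 1). For a query with true value $c$, it returns an interval of radius $\tilde O(d^{1/4}\sqrt c+\sqrt d)$. Private multiplicative weights [6] has the dataset size in place of $c$. To our knowledge, bounds in terms of $c$ for arbitrary queries were known only for workloads fixed in advance [7].

Our second contribution applies the monitor to the contributions that a filter drops (Thm. 2). A silent bias $b$ becomes a certified error of order $d^{1/4}\sqrt b+\sqrt d$. The guarantee holds query by query and for all filter capacities at once.

Our third contribution is an online scheduler for hidden budgets (Thm. 3). Its benchmark sees every record and every future query, and picks the most valuable queries that fit within capacity $B$. Our scheduler obtains a $1/(1+\eta)$ fraction of that value, with error $\tilde O(\sqrt{B/\eta+d})$ on every answer.

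Finally, we give matching lower bounds (Thm. 4). They show a threshold at error about $\sqrt d$. Above it, hiding the budgets costs only logarithmic factors. Below it, some workloads allow no more reliable answers than ordinary composition provides, up to logarithmic factors.

The results are theoretical. We have not implemented Backstop or optimized its constants.

## 2 Review of Bias under On-Device Budgeting

### 2.1 Example Scenario

A bicycle retailer holds the report identifiers of one week's purchases. It does not know which purchases followed an ad. Suppose each device has at most one such purchase, so its private record is a pair (identifier, campaign). Devices without a record send zeros. The universe has one element per pair and is small enough to enumerate.

The retailer asks for attributed sales by region, product and campaign, and chooses further slices after seeing the results. Each query draws a fresh report. Purchases that fall in many slices exhaust their devices early. A later slice may then look unprofitable only because its devices have gone silent.

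### 2.2 Existing Tools

**Side queries.** Cookie Monster counts the reports that an exhausted budget might have affected [1]. The count includes reports that would have been zero anyway, and it charges devices that would otherwise pay nothing. It bounds the bias but does not recover the missing value. A query discarded for excessive bias has already been paid for.

**Budget schedulers.** PrivateKube and Cohere choose queries before spending on them [14, 15]. They rely on knowing each query's demand and the remaining budgets. On-device accounting hides both.

### 2.3 Improvement Opportunity

The querier can compute what any *possible* record would have spent. It lacks only knowledge of which records exist. The bias of a query is therefore itself a sum query, and so is a natural price for running it. Neither needs small absolute error when it is large. We thus seek a way to estimate very many adaptive sums, each with error that scales with its size.

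## 3 Backstop Overview

### 3.1 Architecture

The **querier** keeps a public weight $w(x)$ for every $x\in\mathcal X$ and uses the weights to predict each sum.

The **aggregator** adds the encrypted reports and compares a noisy total with the prediction. If they are close, it announces only PASS. Otherwise it releases noisy totals, and the querier corrects its weights. The aggregator keeps no per-device budgets.

Each **device** stores a layer number and a counter. It pays only when a comparison that it contributed to fails, so it must learn the outcome before its next report. When its counter fills, it moves to the next layer, which is predicted and aggregated separately.

The layers prevent bias. Every failure improves the prediction in proportion to the total amount charged, and a layer has room for only $O(d)$ improvement per record. With a counter limit of $20d$, the bound on the population halves from each layer to the next. Logarithmically many layers therefore hold every record.

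### 3.2 Execution Example

Take the noise parameter below to be $\lambda=100$. Suppose the querier predicts that a counting query has value $10^6$ in one layer. The aggregator tolerates a discrepancy of $38{,}400$. If the prediction is good, no device pays.

If the true count is $1.2\cdot10^6$, the comparison fails and the count is released with radius $6{,}400$. Each counted device adds just $2^{-12}$ to its counter, because a large group shares the cost of the correction.

### 3.3 Algorithm

Listing 1 gives the monitor. The public number $n$ bounds the number of records, and $L=\lfloor\log_2 n\rfloor+1$. Appendix A sets $\Lambda=\tilde O(1)$ and $\lambda=\tilde O(\sqrt d)$. A device sends one $L$-dimensional report, with $q(x)$ in the coordinate of its layer. A device that reaches layer $L$ sends zeros.

```
Initially, for all x in X:  layer(x) = 0,  u(x) = 0,  w(x) = n/|X|

Monitor(q):
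  for l = 0, ..., L-1:
    μ = min(n, sum of w(x)q(x) over x in layer l)    # public
    c = sum of q(x_i) over records in layer l        # hidden
    r = r0 = least λ·2^k (integer k ≥ 0) with r0² ≥ λμ
    y = c + Lap(r/Λ)
    if |y - μ| ≤ 3·r0:
      announce PASS;  I_l = [μ - 4·r0, μ + 4·r0]
    else:
      announce y;  s = sign(y - μ)
      while r > λ and y < 2r²/λ:
        r = r/2;  y = c + Lap(r/Λ);  announce y
      I_l = [y - r, y + r]
      for x in layer l:
        w(x) = w(x)·exp(s·λ·q(x)/r0)
        u(x) = u(x) + (λ·q(x)/r)²
  for x with u(x) ≥ 20d:
    layer(x) += 1;  u(x) = 0;  w(x) = n·2^(-layer(x))/|X|
  return I_0 + ... + I_(L-1)
```

**Listing 1: The Backstop monitor.**

**Certified answers.** Backstop splits a query into the part that an ordinary filter keeps and the part that it drops. It measures the first with Laplace noise and sends the second to the monitor (Appendix C).

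**Scheduling.** Each record has a price that grows exponentially with its spending. For a new query, each device computes the cheapest mixture of contributing at that price and being dropped at a penalty. The monitor estimates the total cost. A large total justifies refusal, and a small total certifies that little is dropped (Appendix D).

## 4 Formal Modeling and Analysis

### 4.1 Formal System Model

**Data.** The universe $\mathcal X$ is finite, with $d=\ln|\mathcal X|\ge1$. A dataset $D$ is a multiset of at most $n$ records $x_i\in\mathcal X$. Neighboring datasets differ by adding or removing one record.

**Queries.** A querier issues at most $T$ functions $q_t:\mathcal X\to[0,1]$, each chosen after seeing all earlier outputs. We write $q(D)=\sum_i q(x_i)$. A mechanism is $(\epsilon,\delta)$-DP if its whole transcript is, for every querier.

**Bias.** A record's demand through time $t$ is $\sum_{s\le t}q_s(x)^2$. A filter with capacity $B$ drops a record once its demand exceeds $B$. Its bias, and its largest bias so far, are
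$$b_t(B)=\sum_i q_t(x_i)\,\mathbf 1\Big[\sum_{s\le t}q_s(x_i)^2>B\Big],\qquad b_t^*(B)=\max_{s\le t}b_s(B).$$
For counting queries at a common noise level, this is Cookie Monster's single-epoch filter with room for $B$ contributions.

**Best schedule.** Suppose query $t$ arrives with a value $v_t\in[1,W]$. Define $\mathrm{OPT}(B,b)$ as the largest $\sum_{t\in S}v_t$ over sets $S$ of issued queries that admit amounts $a^*_{t,i}\in[0,q_t(x_i)]$ with
$$\sum_{t\in S}(a^*_{t,i})^2\le B\ \text{ for all }i,\qquad \sum_i\big(q_t(x_i)-a^*_{t,i}\big)\le b\ \text{ for all }t\in S.$$
The benchmark thus chooses both the queries and the contributions to drop, subject to bias $b$.

**Parameters.** Throughout, $\epsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, put
$$\Gamma=\frac{C_0}{\epsilon}\ln^3\frac{nTW}{\beta\delta},$$
with $W=1$ when there are no values.

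### 4.2 Guarantees

Each mechanism below is $(\epsilon,\delta)$-DP. For every dataset and querier, its stated conclusions hold simultaneously for all $t$ with probability at least $1-\beta$. Proofs are in Appendices A–D.

**Theorem 1 (Monitoring).** *Listing 1 returns an interval that contains $q_t(D)$ and has radius at most*
$$\sqrt{\Gamma\sqrt d\;q_t(D)}+\Gamma\sqrt d .$$
*Each query takes one report per device and $O(|\mathcal X|+\log n)$ operations by the querier.*

In particular, the error is at most $\zeta\,q_t(D)+2\Gamma\sqrt d/\zeta$ for every $\zeta\in(0,1]$.

**Theorem 2 (Certified answers).** *There is a mechanism that answers every query with an interval containing $q_t(D)$, of radius at most*
$$\inf_{B\ge1}\Big[\Gamma\sqrt B+\min\Big\{b^*_t(B),\ \sqrt{\Gamma\sqrt d\;b_t(B)}+\Gamma\sqrt d\Big\}\Big].$$

The querier need not choose $B$. A query that touches only records of demand at most $B$ gets radius $\tilde O(\sqrt{B+d})$, however overloaded the other records are.

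**Theorem 3 (Scheduling).** *Fix $B\ge1$, $b\ge0$ and $\eta\in(0,1]$. There is a mechanism that answers or refuses each query on arrival, such that:*

1. *every answer is within $4b+\Gamma\sqrt{B/\eta+d}$ of $q_t(D)$;*
2. *the answered queries have total value at least $\mathrm{OPT}(B,b)/(1+\eta)$.*

Running the benchmark schedule through a filter would itself add noise of order $\sqrt B/\epsilon$. When $B\ge d$, hiding the budgets and the future therefore costs only logarithmic factors in error.

### 4.3 Limits

Call a mechanism *$\alpha$-sound* if it is $(1,\delta)$-DP and, for every dataset and querier, all its answers are within $\alpha$ of the truth with probability at least $0.995$. It may refuse queries, see all the data, and use unlimited computation.

**Theorem 4 (Lower bounds).** *There are absolute constants $C,c_0>0$ such that the following hold for every $\alpha$-sound mechanism with $\alpha\ge1$.*

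*(a) Let $d\ge C\alpha^2$, $n\ge C\alpha$, $\delta\le1/(C\alpha^2)$, and let $T$ be even. For some dataset and adaptive querier issuing $T$ counting queries, at least $T/2$ queries touch no record, yet with probability at least $1/2$ the mechanism answers at most $C\alpha^2$ queries.*

*(b) Let $\min\{B,n,|\mathcal X|,T\}\ge C\alpha^2$ and $\delta\le1/100$. For some dataset and fixed workload, no record's demand exceeds $B$, yet with probability at least $1/3$ the mechanism answers fewer than half the queries.*

*(c) Let $d\ge C$, $C\le b\le\min\{n,e^{d/2}\}$, $T\ge bd$ and $\delta\le1/d$. If the mechanism never refuses, then $\alpha\ge c_0\min\{b,d^{1/4}\sqrt b\}$. This holds even if soundness is required only on datasets of at most $b$ records.*

The proof is in Appendix E. Part (a) is new. Parts (b) and (c) adapt known reconstruction and fingerprinting arguments [17, 18].

In these ranges, (a) and (b) show that guaranteeing half of $\mathrm{OPT}(B,0)$ on long workloads requires error $\Omega(\sqrt{B+d})$. An interval mechanism with coverage $0.995$ becomes $\alpha$-sound by refusing whenever its radius exceeds $\alpha$. The three parts therefore also account for each term of Theorem 2.

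**Scope.** Each report here depends on one record. For attribution across epochs, the record must be the device's whole relevant history. The parameter $d$ covers everything that determines a record's contributions, including its conversions. Backstop helps when data is queried more often than its description length, and part (a) shows that dependence on that length is unavoidable. Unlike Cookie Monster's guarantee, ours has $\delta>0$.

## 5 Related Work

**Individual accounting.** Per-record budgets originate with Ebadi et al. [3], and Feldman and Zrnic [4] gave filters with quadratic charges. That line of work tracks exhaustion through private aggregates of the budgets [4, 5]. Cookie Monster adds per-query side counts and suggests private threshold comparisons as a direction [1]. Big Bird defends a shared on-device budget against depletion [2].

**Answering many queries.** Predicting an answer and paying only for corrections is the idea of private multiplicative weights [6], which Turbo [16] uses as a cache. Our potential is the unnormalized relative entropy from online learning [11]. Charging only the relevant records on designated outcomes is due to Kaplan et al. [8] and Cohen and Lyu [9], with an adaptive individual filter in [10]. Lemma 5 is an instance of that technique.

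The closest result to Theorem 1 is PREM [7]. It also combines multiplicative weights, per-record charging and logarithmically many stages to obtain relative error. PREM takes the complete workload as input. That does not suffice here, because each price query depends on earlier scheduling decisions. Nikolov and Tang [22] study adaptive release of linear queries in terms of the workload matrix.

Some costs of Backstop have known causes. Assuming one-way functions, answering $n^{2+o(1)}$ arbitrary counting queries privately is computationally hard over large universes [20]. Asi et al. [21] prove limits on selection from Gaussian sums alone, which motivates putting the comparison inside the aggregator.

**Scheduling.** Exponential prices come from online routing [12]. Hsu et al. [13] solve offline linear programs with private constraints by capping weights and allowing some violations. Yang et al. [23] study online allocation with private requests. In our setting the requests are public and the resources are private.

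## 6 Conclusion

For sums over a finite universe, a reserve proportional to a record's description length lets on-device budgeting certify its answers and schedule its queries almost optimally. Up to logarithmic factors, no smaller reserve works in general. Practical use will require smaller constants, tolerance of delayed feedback, and efficient predictors for long event histories.

## References

[1] P. Tholoniat et al. Cookie Monster: Efficient on-device budgeting for differentially-private ad-measurement systems. SOSP 2024.

[2] P. Tholoniat et al. Big Bird: Resilient privacy budgeting across untrusted web domains. SOSP 2026.

[3] H. Ebadi, D. Sands, G. Schneider. Differential privacy: Now it's getting personal. POPL 2015.

[4] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

[5] D. Yu et al. Individual privacy accounting for differentially private stochastic gradient descent. TMLR 2023.

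[6] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[7] B. Ghazi et al. PREM: Privately answering statistical queries with relative error. COLT 2025.

[8] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.

[9] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.

[10] Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559, 2026.

[11] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.

[12] B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS 1993.

[13] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014.

[14] T. Luo et al. Privacy budget scheduling. OSDI 2021.

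[15] N. Küchler et al. Cohere: Managing differential privacy in large scale systems. IEEE S&P 2024.

[16] K. Kostopoulou et al. Turbo: Effective caching in differentially-private databases. SOSP 2023.

[17] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.

[18] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[19] G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.

[20] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC 2013.

[21] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

[22] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[23] J. Yang, X. Zhou, M. Mushsharat, S. Ren. Online allocation with differential privacy. arXiv:2611.17554, 2026.

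[24] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

## Appendix A: Privacy Accounting

Set $J=\lceil\log_2T\rceil+1$ and
$$\nu=\frac{4\ln(1/\delta)}{\epsilon},\qquad \epsilon_*=\frac1{4\nu},\qquad \rho=\frac{\epsilon}{16\nu},\qquad \Lambda=\ln\frac{3TJL^2}{\beta},$$
$$\lambda=\Lambda\max\Big\{\frac1{\epsilon_*},\sqrt{\frac{84\,dL}{\rho}}\Big\},\qquad \tau=\lambda L .$$
Then $\nu\ge2$, $\epsilon_*\le1/8$ and $\lambda\ge8$. Also $\tau=O(\Gamma\sqrt d/C_0)$.

**Lemma 5 (Passes are free).** *Consider an interaction with a bounded number of steps, with laws $P$ and $Q$ on two neighboring datasets. Suppose that, given the past, the log-likelihood ratio of step $k$ has magnitude at most $\epsilon_k\le\epsilon_*$, where $\epsilon_k$ is determined by the past. Suppose that on every transcript*
$$\sum_{k:\ \text{outcome}\ne\mathrm{PASS}}\epsilon_k^2\le\rho .$$
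*Then $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.*

*Proof.* Condition on the past of step $k$. Let $Z=\ln(dP/dQ)$ for that step, let $Z_0$ be its value at PASS, and let $\pi=Q(\text{not PASS})$. If PASS is impossible, take $Z_0=0$.

Since $\mathbb E_Qe^Z=1$, we have $(1-\pi)|e^{Z_0}-1|\le\pi(e^{\epsilon_k}-1)$. Using $|Z_0|\le e^{\epsilon_k}|e^{Z_0}-1|$ gives
$$(1-\pi)|Z_0|\le\pi\epsilon_ke^{2\epsilon_k}\le1.3\,\pi\epsilon_k.$$
Hence $\mathbb E_QZ^2\le2.3\,\pi\epsilon_k^2$. As $\mathbb E_QZ\le0$ and $|\nu Z|\le1/4$,
$$\mathbb E_Qe^{\nu Z}\le1+2.3\,\pi\nu^2\epsilon_k^2 .$$

Multiply the integrand by $e^{-4\nu^2\epsilon_k^2}$ on outcomes other than PASS. This lowers the expectation by at least
$$\pi e^{-1/4}\big(1-e^{-4\nu^2\epsilon_k^2}\big)\ge2.7\,\pi\nu^2\epsilon_k^2,$$
so the new expectation is at most one.

Iterating over the steps, the total log-likelihood ratio $Z_{\rm tot}$ satisfies $\mathbb E_Qe^{\nu Z_{\rm tot}}\le e^{4\nu^2\rho}$. Therefore
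$$P(Z_{\rm tot}>\epsilon)\le e^{4\nu^2\rho-(\nu-1)\epsilon}\le e^{-\nu\epsilon/4}=\delta.\qquad\blacksquare$$

We call the sum in Lemma 5 the *cost* of the record on which the datasets differ. Costs of interleaved procedures add.

**Lemma 6.** *On every transcript, the monitor has $\epsilon_k\le\epsilon_*$ and cost at most $\rho/3$ for every record.*

*Proof.* Fix the querier's coins. All layers, counters and weights are functions of the transcript. Given the transcript, adding $x$ changes only the sum of its own layer, by $q(x)$. A draw at radius $r$ in that layer has $\epsilon_k=\Lambda q(x)/r\le\Lambda/\lambda\le\epsilon_*$.

The radii in a failed comparison halve down to a final value $r$. The comparison therefore costs at most $\frac43(\Lambda q(x)/r)^2$, which is $\frac43(\Lambda/\lambda)^2$ times the increase in $u(x)$. Each increase is at most one, so $x$ accumulates at most $20d+1\le21d$ in each layer. The total cost is at most $28dL(\Lambda/\lambda)^2\le\rho/3$. ∎

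**The good event.** Since $\mu\le n$ and $\lambda\ge8$, a comparison uses at most $L$ Laplace draws. Each mechanism in this paper uses at most $3TJL^2$ draws in all. With probability at least $1-\beta$, every draw has magnitude at most $\Lambda$ times its scale. All accuracy and value claims below are made on this event. In Listing 1 it gives $|y-c|\le r$ for every draw.

## Appendix B: Proof of Theorem 1

Privacy follows from Lemmas 5 and 6. For accuracy we allow up to $TJ$ monitor queries, as Appendix C requires.

Let $h(x)$ be the multiplicity of $x$ in $D$, and put $N_\ell=n2^{-\ell}$. Fix a complete execution. Let $\mathcal X_\ell$ be the set of elements that ever enter layer $\ell$, and let $n_\ell=\sum_{x\in\mathcal X_\ell}h(x)$. For $x\in\mathcal X_\ell$, let $w_\ell(x)$ equal $N_\ell/|\mathcal X|$ before $x$ enters the layer, follow $w(x)$ while it is there, and stay frozen afterwards. Define
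$$\Phi_\ell=\sum_{x\in\mathcal X_\ell}\Big(h(x)\ln\frac{h(x)}{w_\ell(x)}-h(x)+w_\ell(x)\Big).$$
Every term is nonnegative. The potential changes only at failed comparisons in layer $\ell$.

**Lemma 7 (Progress covers charges).** *If a failed comparison in layer $\ell$ decreases $\Phi_\ell$ by $\Delta$, then the counters of the records in $D$ increase by at most $10\Delta$ in total.*

*Proof.* Let $\hat\mu$ be the prediction before truncation at $n$, and put $\kappa=\lambda/r_0\le1$. Failure implies $s(c-\mu)>2r_0$. From $e^z\le1+z+z^2$ for $|z|\le1$, and $q^2\le q$,
$$\Delta\ge s\kappa(c-\hat\mu)-\kappa^2\hat\mu .$$
We may replace $\hat\mu$ by $\mu$. If $s=1$, then $\mu<c\le n$, so they are equal. If $s=-1$, the right side is nondecreasing in $\hat\mu$.

Since $\kappa^2\mu\le\lambda$ and $\kappa|c-\mu|\ge2\lambda$,
$$\Delta\ge\tfrac12\kappa|c-\mu|\ge\lambda .$$

The total increase of the counters is at most $\lambda^2c/r^2$, where $r$ is the final radius. If $r=r_0$, then
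$$\lambda^2c/r^2\le\kappa^2\mu+\kappa^2|c-\mu|\le\lambda+2\Delta\le3\Delta .$$
Otherwise the loop continued at radius $2r$, so $c\le8r^2/\lambda+2r\le10r^2/\lambda$. Then $\lambda^2c/r^2\le10\lambda\le10\Delta$. ∎

**Lemma 8 (No record runs out).** *For $0\le\ell\le L$, we have $n_\ell\le N_\ell$. In particular, $n_L=0$.*

*Proof.* The claim holds for $\ell=0$. If it holds for some $\ell<L$, then $h(x)\le N_\ell$ on $\mathcal X_\ell$. The initial potential is then at most $n_\ell(d-1)+N_\ell\le N_\ell d$. By Lemma 7, records accumulate at most $10N_\ell d$ in this layer. Each record that leaves has accumulated at least $20d$. Thus $n_{\ell+1}\le N_\ell/2$. Finally, $N_L<1$. ∎

Layers change only between queries. By Lemma 8, the layer sums $c_0,\dots,c_{L-1}$ add up to $q(D)$. Each $I_\ell$ contains $c_\ell$ on the good event, so the returned interval is valid.

It remains to bound the radii. After a failure, either $r=\lambda$ or $c\ge2r^2/\lambda-r\ge r^2/\lambda$. So $r\le\max\{\lambda,\sqrt{\lambda c}\}$.

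After a pass, either $r_0\le16\lambda$ or $r_0\ge32\lambda$. In the second case, minimality of $r_0$ gives $\mu>r_0^2/(4\lambda)$, and hence $c\ge\mu-4r_0\ge r_0^2/(8\lambda)$.

In all cases, $I_\ell$ has radius at most $12\sqrt{\lambda c_\ell}+64\lambda$. By Cauchy–Schwarz, the returned radius is at most
$$12\sqrt{\tau\,q(D)}+64\tau. \tag{1}$$
This gives the stated bound when $C_0$ is large enough. Each universe element belongs to one layer, which gives the operation count. ∎

## Appendix C: Proof of Theorem 2

**Mechanism.** For each $j=0,\dots,J-1$, split $q_t$ into the part kept by the filter of capacity $2^j$ and the part it drops. Both are public $[0,1]$-valued functions of $x$. Perform three steps.

1. Release the kept sum with Laplace scale $\sigma_j=\max\{1/\epsilon_*,\sqrt{3J2^j/\rho}\}$. This gives an interval of radius $\Lambda\sigma_j$.
2. Send the dropped part to the monitor. This gives an interval for $b_t(2^j)$.
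3. Update a bound $U_j$, initially $1$. Put $\lambda'=\Lambda\max\{1/\epsilon_*,\sqrt{3JL/\rho}\}$. If $U_j<n$, draw $y=b_t(2^j)+\mathrm{Lap}(\lambda'/\Lambda)$. Announce PASS if $y\le U_j$; otherwise announce $y$ and set $U_j=2y$. Take $[0,U_j+\lambda']$ as a second interval for $b_t(2^j)$.

Add the interval from Step 1 to the narrower of the other two. Output the narrowest result over all $j$. One monitor serves all calls.

**Privacy.** The kept contributions of a record have squared sum at most $2^j$. Step 1 therefore costs at most $\rho/3$ over all $j$. Step 2 costs at most $\rho/3$ by Lemma 6. Each $U_j$ at least doubles on failure, so it fails at most $L$ times. Step 3 thus costs at most $JL(\Lambda/\lambda')^2\le\rho/3$. Every scale is at least $1/\epsilon_*$, so Lemma 5 applies.

**Accuracy.** On the good event, all three intervals are valid, and $U_j\le2(b^*_t(2^j)+\lambda')$. By (1), the result for $j$ has radius at most
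$$\Lambda\sigma_j+\min\Big\{b_t^*(2^j)+\tfrac32\lambda',\ 12\sqrt{\tau\,b_t(2^j)}+64\tau\Big\}.$$
Given $B\ge1$, take the least $j$ with $2^j\ge\min\{B,T\}$. Bias is nonincreasing in the capacity and vanishes at capacity $T$. So both bias terms are at most their values at $B$. Also $\Lambda\sigma_j+\frac32\lambda'\le\Gamma\sqrt B$ for large $C_0$. ∎

## Appendix D: Proof of Theorem 3

**Mechanism.** Put $\gamma=b+\tau$ and $B_1=1674B/\eta$. Every $x$ has a load $z(x)$, initially zero, and a price
$$p(x)=\frac{e^{z(x)/B_1}-1}{n}.$$
On receiving $(q_t,v_t)$, define
$$g_t(x)=\min_{0\le a\le q_t(x)}\Big(\frac{\gamma\,p(x)}{v_t}a^2+q_t(x)-a\Big)\in[0,1].$$
The minimizer is $a_t(x)=\min\{q_t(x),\,v_t/(2\gamma p(x))\}$, read as $q_t(x)$ when $p(x)=0$.

Send $g_t$ to the monitor. Refuse if the lower endpoint of its interval exceeds $2\gamma$. Otherwise release $a_t(D)+\mathrm{Lap}(\sigma)$ and add $a_t(x)^2$ to every $z(x)$. Here
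$$z_{\max}=B_1\ln(1+nWT)+2,\qquad \sigma=\max\{1/\epsilon_*,\sqrt{3z_{\max}/\rho}\}.$$

**Privacy.** Loads and prices are functions of $x$ and the transcript. A load grows by at most one per query. Once $z(x)\ge B_1\ln(1+nWT)$, we have $p(x)\ge WT$ and $a_t(x)\le1/T$. Thus $z(x)\le z_{\max}$ on every transcript, and the releases cost at most $\rho/3$. Lemmas 5 and 6 give privacy.

**Accuracy.** Suppose query $t$ is answered, and write $G=g_t(D)$. By (1),
$$G\le2\gamma+24\sqrt{\tau G}+128\tau\le2\gamma+G/2+416\tau .$$
Hence
$$G\le4b+836\tau\le836\gamma. \tag{2}$$
The dropped amount satisfies $0\le q_t(D)-a_t(D)\le G$. The error is therefore at most $4b+836\tau+\Lambda\sigma$, which proves the first claim.

**Value.** Let $V$ be the total value answered. For an answered query, (2) gives
$$\sum_ip(x_i)a_t(x_i)^2\le v_tG/\gamma\le836v_t.$$
Since $e^z-1\le2z$ on $[0,1]$, the total price of the records increases by at most
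$$\frac2{B_1}\sum_i\Big(p(x_i)+\frac1n\Big)a_t(x_i)^2\le\frac{2(836v_t+1)}{B_1}\le\frac{\eta v_t}{B}.$$
The final prices $\bar p$ thus satisfy $\sum_i\bar p(x_i)\le\eta V/B$.

Let $(S,a^*)$ attain $\mathrm{OPT}(B,b)$, and suppose $t\in S$ was refused. Use $a^*_{t,i}$ in the minimum defining $g_t(x_i)$. Prices only increase, so
$$2\gamma<g_t(D)\le\frac{\gamma}{v_t}\sum_i\bar p(x_i)(a^*_{t,i})^2+b .$$
As $b\le\gamma$, this gives $v_t<\sum_i\bar p(x_i)(a^*_{t,i})^2$. Summing, the refused members of $S$ have value at most $B\sum_i\bar p(x_i)\le\eta V$. The other members have value at most $V$. ∎

## Appendix E: Proof of Theorem 4

We use a fingerprinting argument in the style of [19, 24]. Its distribution is chosen so that one query in each pair is always exactly zero.

Let $m\ge1$ and $K=2500m^2$. Draw independent angles $\phi_1,\dots,\phi_K$ with density $\frac2\pi\cos^2\phi$ on $[-\frac\pi2,\frac\pi2]$. Then $\mathbb E|\tan\phi_j|=2/\pi$ and $\mathbb E\tan^2\phi_j=1$. Given the angles, draw $m$ records in $\{-1,0,1\}^K$ with independent entries. The entry $x_{ij}$ equals $\operatorname{sign}\phi_j$ with probability $\sin^2\phi_j$, and is zero otherwise.

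Let $S_j=\sum_ix_{ij}$. As $m\to\infty$, the ratio $|S_j|/m$ converges in distribution to $\sin^2\phi_j$. So there are absolute constants $\theta>0$ and $m_0$ with
$$\Pr[\,|S_j|\le\theta m\,]\le1/400\quad\text{for all }m\ge m_0. \tag{3}$$

**Lemma 9.** *If $f\in[-1,1]^K$ is a $(1,\delta)$-DP function of these records and $\delta\le1/K$, then*
$$\frac1K\sum_j\mathbb E[f_j\tan\phi_j]\le\frac{4m}{\sqrt K}=0.08 .$$

*Proof.* The score $s_{ij}=\partial_{\phi_j}\ln\Pr[x_{ij}\mid\phi_j]$ equals $2\cot\phi_j$ if $x_{ij}\ne0$, and $-2\tan\phi_j$ otherwise. Given the angles, the scores are independent, with mean zero and variance four.

The function $\mathbb E[f_j\mid\phi]$ is continuously differentiable in $\phi_j$, and the prior density vanishes at both endpoints. Integration by parts gives
$$2\sum_j\mathbb E[f_j\tan\phi_j]=\sum_i\mathbb E Y_i,\qquad Y_i=\sum_jf_js_{ij}.$$

Define $Y_i'$ in the same way, but with $f$ computed without record $i$. That output is independent of record $i$ given the angles, so $\mathbb E|Y_i'|\le2\sqrt K$. Also $\mathbb EY_i^2\le4K^2$.

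By privacy, the joint law of the angles, records and output is a sum of two measures. One is at most $e$ times the joint law in which the output omits record $i$. The other has mass at most $\delta$. Cauchy–Schwarz on the second gives
$$\mathbb EY_i\le2e\sqrt K+2K\sqrt\delta\le8\sqrt K .$$
Summing over $i$ proves the lemma. ∎

**Part (a).** Take $m=\max\{m_0,\lceil2\alpha/\theta\rceil\}$. For large $C$, the set $\{-1,0,1\}^K$ embeds in $\mathcal X$, and we have $m\le n$, $\delta\le1/K$ and $2K\le C\alpha^2$.

The querier works in phases. In phase $j$, it repeats the pair of queries $\mathbf 1[x_j=1]$ and $\mathbf 1[x_j=-1]$ until a pair receives at least one answer. It then starts phase $j+1$. After phase $K$, it issues zero queries. In every pair, at least one query touches no record.

Let $R$ be the event that all $K$ phases finish. Outside $R$, fewer than $2K$ queries are answered. It suffices to show that $\Pr[R]\le1/2$ over the random dataset.

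Outside $R$, set $f=0$. On $R$, suppose the first answer in phase $j$ is $y$, for the query $\mathbf 1[x_j=s]$. Set $f_j=s$ if $y>\alpha$, and $f_j=-s$ otherwise. This is post-processing of the transcript.

On $R$, we have $f_j=\operatorname{sign}\phi_j$ whenever the answers are accurate and $|S_j|>2\alpha$. By soundness and (3), $\Pr[R,\ f_j\ne\operatorname{sign}\phi_j]\le0.01$. The average of the $|\tan\phi_j|$ has mean $2/\pi$ and variance at most $1/K$. Cauchy–Schwarz now gives
$$\frac1K\sum_j\mathbb E[f_j\tan\phi_j]\ge\frac2\pi\Pr[R]-\frac1{\sqrt K}-2\sqrt{0.01}.$$
By Lemma 9 and $K^{-1/2}\le0.02$, we get $\Pr[R]\le0.3\,\pi/2<1/2$.

**Part (b).** Let $N=\lceil10\cdot49^2(4\alpha+1)^2\rceil$, which is at most $\min\{B,n,|\mathcal X|,T\}$ for large $C$. Choose $N$ independent uniform subsets of $[N]\subseteq\mathcal X$ as counting queries. No demand exceeds $B$.

Fix $\xi\in\{-1,0,1\}^N$ with at least $N/10$ nonzero entries. For one query $q$, the product $q\cdot\xi$ is a shifted binomial. Hence
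$$\Pr[|q\cdot\xi|\le2\alpha]\le\frac{4\alpha+1}{\sqrt{N/10}}\le\frac1{49}.$$
The probability that some such $\xi$ satisfies this inequality on at least half the queries is at most $3^N2^N7^{-N}<1$. Fix a workload with no such $\xi$. Any $N/2$ accurate answers then determine a dataset $D\subseteq[N]$ up to $N/10$ membership errors.

Suppose the mechanism answers at least half the queries with probability at least $2/3$ on every $D$. Draw $D$ uniformly. Reconstruct it when there are enough answers, and guess randomly otherwise. The expected fraction of errors is at most
$$\tfrac23\cdot0.1+\tfrac13\cdot0.5+0.005<0.24.$$
Under $(1,\delta)$-DP, each membership bit is guessed wrongly with probability at least $(1-\delta)/(1+e)>0.26$. This is a contradiction.

**Part (c).** Take $m=\lfloor\min\{b,\sqrt d/100\}\rfloor$, so that $m\ge m_0$ for large $C$, and $K\le d/4$. Let $M$ be the largest power of two not exceeding $b/m$. Draw $M$ independent groups of $m$ records as above, and label each record with its group $k$. The universe has size $M3^K\le e^d$, and the dataset has at most $b$ records.

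Let $H$ be an $M\times M$ Hadamard matrix. For each row $h$ and coordinate $j$, ask
$$q_{h,j}(k,x)=(1+H_{hk}x_j)/2.$$
There are $MK\le bd$ queries. If all answers are within $\alpha$, inverting $H$ gives estimates of the group sums with
$$\sum_k(\hat S_{kj}-S_{kj})^2\le4\alpha^2\quad\text{for every }j.$$

Suppose $\alpha\le\theta m\sqrt M/40$. For each $j$, at most $M/400$ groups then have error at least $\theta m$. By soundness and (3), the guess $f_{kj}=\operatorname{sign}\hat S_{kj}$ differs from $\operatorname{sign}\phi_{kj}$ with probability at most $0.01$, on average over $k$ and $j$. The average of $\mathbb E[f_{kj}\tan\phi_{kj}]$ is therefore at least $2/\pi-0.2>0.08$.

This contradicts Lemma 9 for some group, with the other groups treated as internal randomness. Hence $\alpha>\theta m\sqrt M/40$. Since $M\ge b/(2m)$, we conclude that
$$\alpha=\Omega(\sqrt{mb})=\Omega\big(\min\{b,d^{1/4}\sqrt b\}\big).\qquad\blacksquare$$
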